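\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{times}

\newcommand{\G}{\mathcal{G}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\muP}{\mu\mathcal{L}_P}
\newcommand{\muX}{\mu\mathcal{L}^{+}}
\newcommand{\adom}{\mathrm{adom}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\mathsf{#1}}

\title{Verification of Artifact-Centric Systems:\\
Exactly Which Local-Update GSM Models Are Decidable for an Extended First-Order $\mu$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exactly Which Local-Update GSM Models Are Decidable}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
Branching-time verification of artifact-centric systems usually relies on state-boundedness, a sufficient condition for decidability that forbids data to accumulate. We determine, model by model, what is necessary. We consider Guard-Stage-Milestone (GSM) models with first-order sentries in which each step updates boundedly many facts. Properties are written in first-order $\mu$-calculus extended with parameterized fixpoints, event modalities and unary predicates on values. Verification of such a model is decidable if and only if the model is \emph{archival}: its chains of references have bounded length, and each later snapshot differs from an earlier one at boundedly many of the earlier one's values. Archival models may store unboundedly many instances. A single algorithm, which is given no bounds, verifies all of them. For the unextended logic $\muP$, we show that a data-centric dynamic system with nondeterministic services is state-bounded if and only if verification of three independent copies of it, over a common domain, is decidable.
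\end{abstract}
\centerline{\small\textbf{Keywords:} artifact-centric systems, guard-stage-milestone, state-boundedness}

\section{Introduction}

Artifact-centric processes describe a business through its key entities, each of which couples a data record with a lifecycle \cite{NC03}. The Guard-Stage-Milestone (GSM) notation is a prominent language for them \cite{DHV13}. Incoming events carry values from an infinite domain, so even a small GSM model has infinitely many states, and its requirements mix temporal operators with queries over data.

Solomakhin, Montali, Tessaris and De Masellis \cite{SMTD13} showed that GSM can simulate Turing machines. By a translation into Data-Centric Dynamic Systems (DCDSs) \cite{BCDDM13}, they also showed that the first-order $\mu$-calculus $\muP$ is decidable over \emph{state-bounded} models, whose snapshots have bounded size. For other models they advise the modeler to cap the number of coexisting artifact instances. State-boundedness has since been shown to support richer logics \cite{CDMP18}.

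This leaves a wide gap. Undecidability is proved with models built to simulate machines, whereas a model ceases to be state-bounded as soon as it keeps its completed orders, or lets an order have any number of items. A modeler who holds such a model cannot tell whether the cap, which changes the behaviour, is really needed.

In this work we close the gap for \emph{local} GSM models, in which sentries are first-order and each step updates boundedly many facts. We use a logic $\muX$ that extends $\muP$ with parameterized fixpoints, modalities that name the incoming event, and unary predicates on values, such as the parity of an identifier. Call a model \emph{archival} if it has two bounds:
\begin{itemize}
\item a bound on the length of the chains of references in a snapshot, followed in either direction;
\item a bound on the number of values of a snapshot at which any later snapshot differs from it.
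\end{itemize}
We prove that \emph{verification of $\muX$ over a local GSM model is decidable if and only if the model is archival}. The negative half applies to each non-archival model as it stands, however simple its lifecycle. The positive half is uniform: one algorithm finds the two bounds and rewrites each property into a first-order query.

We then identify settings in which state-boundedness itself is necessary. For $\muX$ and local models, it is necessary when the model can always return to a snapshot of bounded size, and when every instance has a freely chosen attribute. For $\muP$ and any DCDS with nondeterministic services, it is necessary as soon as three copies of the system run side by side over the same domain.

Section~2 fixes the models and the logic, states the main theorem and proves a first undecidability result. Section~3 shows how to transfer runs to pruned snapshots. Section~4 completes the proof of the main theorem, and Section~5 treats the necessity of state-boundedness. Section~6 discusses related work and limitations.

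\section{Local GSM models and their verification}

A GSM artifact instance has an identifier, data attributes, and Boolean status attributes for its stages and milestones. As in \cite{SMTD13}, a nested tuple counts as an instance with a reference to its parent. Types, status attributes and attributes of finite range are therefore unary relations, and the other attributes are partial functions.

\subsection{Operational semantics}

Fix a countably infinite set $\Delta$ of values and a finite schema of relations of arity at most two. A \emph{snapshot} $A$ is a finite set of facts over $\Delta$. The values occurring in it are \emph{active} and form the set $\adom(A)$. The \emph{graph} of $A$ has these values as vertices, and joins two distinct values if they occur in a common fact. Paths are simple and undirected. Quantifiers range over $\Delta$.

\begin{definition}
A \emph{local GSM model} $\G$ consists of a schema, an initial snapshot with no active values, and finitely many \emph{rules} $\alpha(\bar x)$. A rule has a first-order guard $\gamma_\alpha(\bar x)$ over the schema and equality, and finite sets $\mathrm{Del}_\alpha(\bar x)$ and $\mathrm{Add}_\alpha(\bar x)$ of atoms. For a tuple $\bar a$ of values, the \emph{event} $\alpha(\bar a)$ is enabled in $A$ if $A\models\gamma_\alpha(\bar a)$. It leads to
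\[
(A\setminus \mathrm{Del}_\alpha(\bar a))\cup \mathrm{Add}_\alpha(\bar a).
\]
Each binary relation is required to be a partial function in every reachable snapshot.
\end{definition}

The rule format is essentially that of \cite{AAAMR16}. It covers a GSM business step in which one instance processes an event and possibly creates or destroys an instance. Such a step has boundedly many micro-steps, so its outcome is first-order definable. A case distinction turns it into rules whose parameters are the instances involved, their old attribute values and the payload. Initial data, and constants in the form of singleton relations, can be installed by a first event. Arithmetic and bulk updates, such as cascading deletion, are not covered.

We write $c\ge 1$ for a bound on the number of parameters of a rule, and $r$ for a bound on the quantifier rank of the guards. Every permutation of $\Delta$ maps runs to runs and fixes the initial snapshot. We refer to its application as \emph{renaming}.

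\subsection{The logic and the main result}

Fix \emph{value predicates} $P_1,P_2,\ldots\subseteq\Delta$ such that, for each $s$, each of the $2^s$ combinations of $P_1,\ldots,P_s$ holds of infinitely many values. For instance, $\Delta=\mathbb N$ and $P_i$ tests the $i$-th bit. Properties may use these predicates, but guards do not. The formulae of $\muX$ are
\[
\begin{aligned}
\varphi ::={}& R(\bar x)\mid P_i(x)\mid x=y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\exists x.\varphi\\
&\mid\dia{\alpha(\bar x)}\varphi\mid Z(\bar x)\mid(\mu Z(\bar x).\varphi)(\bar y).
\end{aligned}
\]
The formula $\dia{\alpha(\bar x)}\varphi$ says that the event is enabled and leads to a snapshot satisfying $\varphi$. A predicate variable $Z$ denotes a set of pairs, each consisting of a reachable snapshot and a tuple of values. In the least fixpoint $\mu Z(\bar x).\varphi$, the variable $Z$ occurs positively, and the distinct variables $\bar x$ include all free individual variables of $\varphi$. Fixpoints with data parameters are standard \cite{GM99,KL19}. We also use finite systems of least fixpoint equations, which reduce to nested fixpoints by Beki\'c's principle.

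The usual modality is $\dia{-}\varphi=\bigvee_\alpha\exists\bar x.\dia{\alpha(\bar x)}\varphi$, with $\bar x$ fresh. Thus $\muX$ contains $\muP$, in which quantification across states is limited to values that stay active. \emph{Verification of $\muX$ over $\G$} is the problem of deciding whether a given sentence holds in the initial snapshot of the fixed model $\G$.

For snapshots $A$ and $B$, let $\ch(A,B)$ be the set of values of $\adom(A)$ that occur in a fact of the symmetric difference $A\sd B$. A value thus counts as changed if its record differs, or if it has gained or lost an incoming reference. New values are not counted, and neither are changes that have been undone.

\begin{definition}
A model is \emph{path-bounded} if, for some $L$, no reachable snapshot has a path with more than $L$ values. It is \emph{change-bounded} if, for some $K$, we have $|\ch(A,B)|\le K$ whenever $A$ is reachable and $B$ is reachable from $A$. It is \emph{archival} if it is both.
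\end{definition}

A state-bounded model, that is, one with a bound on $|\adom(A)|$ for reachable $A$, is clearly archival.

\begin{theorem}\label{thm:main}
Verification of $\muX$ over a local GSM model $\G$ is decidable if and only if $\G$ is archival. Moreover, there is one algorithm that, given a local GSM model $\G$ and a formula $\varphi$, halts exactly when $\G$ is archival. It then returns a first-order formula, possibly with value predicates, that is equivalent to $\varphi$ on all reachable snapshots. If $\varphi$ is a sentence, it also decides whether $\G$ satisfies $\varphi$.
\end{theorem}

\begin{example}
In the order process of \cite{SMTD13}, requests add items to an unpaid order, and each item has a code and a quantity. Suppose that codes are arbitrary values. After $n$ items with distinct codes have been added, $n$ more items with the same codes change $n$ values. By Theorem~\ref{thm:main}, verification of $\muX$ is undecidable for this very model.

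Suppose instead that codes and quantities come from finite catalogues. Allow orders to be created forever, with boundedly many open at a time, and keep all closed orders unchanged. Sentries may query the closed orders freely. Neither the number of orders nor the number of items per order is bounded, yet the model is archival. It ceases to be archival if items can be removed at will, or if each item refers to the previous one.
\end{example}

\subsection{Undecidability for unbounded paths}

The model is given, so the simulation of a machine has to be carried out by the property. It needs only two counters that can be decreased independently.

A \emph{countdown} in $\G$ consists of the following data, for a possibly empty tuple $\bar x$ of variables.
\begin{itemize}
\item A set of \emph{points}, defined by a formula $\nm{pt}(\bar x)$. A point is a reachable snapshot with a valuation of $\bar x$.
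\item Coordinates $\rho_1,\rho_2$ from points to $\mathbb N$, and formulae $\nm{zero}_i(\bar x)$ that hold at a point exactly when $\rho_i=0$.
\item Relations $\to_1,\to_2$ on points, where $\to_i$ lowers $\rho_i$ by one and preserves the other coordinate.
\item Positive formula contexts $D_1,D_2$ such that $D_i\psi$ holds at a point exactly when $\psi$ holds at some $\to_i$-successor.
\end{itemize}
A set of points is \emph{complete} if, for $i=1,2$, each member with $\rho_i>0$ has a $\to_i$-successor in the set. The countdown is \emph{unbounded} if, for every $n$, some complete set contains a point with coordinates $(n,n)$.

\begin{lemma}\label{lem:grid}
If $\G$ has an unbounded countdown, then verification of $\muX$ over $\G$ is undecidable.
\end{lemma}
\begin{proof}
Start a deterministic Turing machine at cell $0$ of a blank two-way tape, and let it idle after halting. Let $w(i,j)$ be the content of cell $i-j$ at time $j$, including the state if the head is there. Then $w(i,j)$ is blank for $i<0$, and there is a finite table $\delta$ with
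\[
w(i,j+1)=\delta\bigl(w(i-2,j),\,w(i-1,j),\,w(i,j)\bigr).
\]
For a cell content $a$, let $\beta_a$ and $\iota_a$ be the truth values of ``$a$ is blank'' and ``$a=w(0,0)$''. Put $E_a\psi=(\nm{zero}_1\wedge\beta_a)\vee D_1\psi$. Omitting the arguments $\bar x$, take the least solution of
\[
\begin{aligned}
Z_a={}&\Bigl(\nm{zero}_2\wedge\bigl((\nm{zero}_1\wedge\iota_a)\vee(\neg\nm{zero}_1\wedge\beta_a)\bigr)\Bigr)\\
&\vee\bigvee_{\delta(a_1,a_2,a_3)=a}D_2\bigl(E_{a_1}E_{a_1}Z_{a_1}\wedge E_{a_2}Z_{a_2}\wedge Z_{a_3}\bigr).
\end{aligned}
\]
By induction on $j$, if $Z_a$ holds at a point with coordinates $(i,j)$, then $w(i,j)=a$. By the same induction, the converse holds at the points of any complete set. Since the countdown is unbounded, all pairs $(i,j)$ occur in complete sets. Hence the machine halts if and only if $\G$ satisfies
\[
\mu Y.\ \dia{-}Y\vee\exists\bar x.\Bigl(\nm{pt}(\bar x)\wedge\bigvee_{a\text{ halting}}Z_a(\bar x)\Bigr).
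\]
This reduces the halting problem to verification over $\G$. \qed
\end{proof}

We use a theorem of Galvin, Rival and Sands \cite{GRS82}: for all $n$ and $t$, every graph with a sufficiently long path has an induced path on $n$ vertices or contains $K_{t,t}$ as a subgraph.

\begin{lemma}\label{lem:paths}
A local GSM model that is not path-bounded has an unbounded countdown.
\end{lemma}
\begin{proof}
Let $m$ be the number of binary relations. They are partial functions, so $2t$ values span at most $2tm$ edges. This excludes $K_{t,t}$ for $t>2m$. Reachable snapshots therefore contain arbitrarily long induced paths.

Let $Q_0,Q_1,Q_2$ be three of the four combinations of $P_1,P_2$. Call $y$ a \emph{candidate} for $x$ if the two are adjacent and $Q_j(x)\wedge Q_{j-1}(y)$ holds for some $j$ modulo $3$. Let $\nm{pred}(x,y)$ say that $y$ is the only candidate for $x$, and let $\nm{zero}(x)$ say that $x$ has none. The \emph{rank} of $x$ is the number of $\nm{pred}$-steps from $x$ to a value satisfying $\nm{zero}$, if one is reached. Having a rank is expressed by a least fixpoint.

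The points are the reachable snapshots with two values $x_1,x_2$ that have ranks, and these ranks are the coordinates. The relation $\to_i$ replaces $x_i$ by its predecessor. Thus $D_1\psi=\exists y.(\nm{pred}(x_1,y)\wedge\psi(y,x_2))$, and similarly for $D_2$.

Given an induced path $v_0,\ldots,v_n$ in a reachable snapshot, rename so that $v_j$ satisfies $Q_{j\bmod 3}$ and all other active values satisfy the fourth combination. Then $v_j$ has rank $j$, and the pairs $(v_i,v_j)$ form a complete set. \qed
\end{proof}

\section{Translation into pruned snapshots}

A large snapshot with short paths consists mostly of duplicates. We show that removing them does not affect the behaviour, as long as few values change in each pruned part. Both halves of Theorem~\ref{thm:main} use this fact.

In this section, fix a number $k$ and a finite, possibly empty, set of value predicates, regarded as part of the schema. Given a snapshot $A$ and a finite set $C\subseteq\Delta$, a \emph{block over $C$} is a set $T\subseteq\adom(A)\setminus C$ with no neighbours outside $T\cup C$. Let $A[T]$ be the structure induced on $T\cup C$, with the values of $C$ named by constants.

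Let $T,T'$ be blocks over $C$ in $A,A'$. A partial map from $T$ to $T'$ with at most $k$ pairs is \emph{good} if it is a winning position for Duplicator in the infinite $k$-pebble game on $A[T]$ and $A'[T']$; see \cite{Lib04}. We write $T\equiv_k T'$ if the empty map is good. We use three standard properties.
\begin{itemize}
\item A good map, together with the identity on $C$, is a partial isomorphism.
\item Restrictions, inverses and compositions of good maps are good.
\item A good map with fewer than $k$ pairs has a good extension that covers any given value of $T$, or of $T'$.
\end{itemize}

The first lemma is the known kernel construction for bounded tree-depth \cite{EGT16,GH15}. We prove it in the form we need.

\begin{lemma}\label{lem:prune}
From the schema and $k,\ell,h$ one can compute a number $b$ with the following property. Let $T$ be a block over at most $h$ values that contains no path with more than $\ell$ values. Then there is $T^\circ\subseteq T$ with $|T^\circ|\le b$ such that the identity on any set of at most $k$ values of $T^\circ$ is a winning position on $A[T]$ and $A[T^\circ]$.
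\end{lemma}
\begin{proof}
Suppose that a structure has disjoint subsets $H_0,\ldots,H_k$, any two of which are exchanged by an automorphism that fixes all other elements. If we delete $H_0$, identity positions between the old and the new structure are winning. Indeed, Duplicator maintains an automorphism $\sigma$ of the old structure that maps the pebbles of the new structure to their partners. She needs to alter it only when Spoiler picks, in the old structure, an element of $\sigma(H_0)$. She then composes $\sigma$ with the exchange of $H_0$ and an unpebbled $H_i$, $i\ge1$. By composition, identity positions stay winning after any sequence of such deletions.

We show by induction on $\ell$, for all $h$, that such deletions reduce a block to a computable size $b(\ell,h)$. For $\ell=0$ the block is empty. Otherwise, let $T$ be a block over $C$, and choose a longest path $W$ in each connected component $H$ of $T$. Any two longest paths of a connected graph meet. So $H\setminus W$ is a block over $C\cup W$ whose paths have fewer than $\ell$ values, and it can be reduced to size $b(\ell-1,h+\ell)$.

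The remains of the components now have bounded size, and so have boundedly many isomorphism types over $C$. Two of the same type are exchanged by an automorphism. Keep at most $k$ of each type. \qed
\end{proof}

An \emph{alignment} of snapshots $A$ and $A'$ consists of a finite set $C$, pairwise disjoint blocks $T_i$ of $A$ over $C$, pairwise disjoint blocks $T'_i$ of $A'$ over $C$ with $T_i\equiv_kT'_i$, and an isomorphism
\[
\textstyle g:\Delta\setminus\bigcup_iT_i\longrightarrow\Delta\setminus\bigcup_iT'_i
\]
of the remaining induced structures that fixes $C$ pointwise.

A \emph{link of width $w\le k$} is a map $f=g\cup\bigcup_if_i$, where each $f_i$ is a good map from $T_i$ to $T'_i$ with at most $w$ pairs. It \emph{links $B$ to $B'$} if all values occurring in $A\sd B$ lie in its domain and $A'\sd B'=f(A\sd B)$. This property is preserved if we extend the maps $f_i$, or remove from their domains values outside $\ch(A,B)$.

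\begin{lemma}\label{lem:transfer}
Fix an alignment of $A$ and $A'$.
\begin{enumerate}
\item[(a)] Let $f$ have width $w$ and link $B$ to $B'$, and let $\bar a$ be in its domain. Then $(B,\bar a)$ and $(B',f(\bar a))$ satisfy the same first-order formulae of quantifier rank at most $k-w$.
\item[(b)] If moreover $w\le k-r$, then $\alpha(\bar a)$ is enabled in $B$ exactly when $\alpha(f(\bar a))$ is enabled in $B'$, and $f$ links the resulting snapshots.
\item[(c)] Let $k\ge K+c+r$, and let $A=B_0,\ldots,B_n$ be a run with $|\ch(A,B_j)\cap T_i|\le K$ for all $j<n$ and all $i$. Then there is a run $A'=B'_0,\ldots,B'_n$ such that a link of width $K+c$ links $B_n$ to $B'_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A fact of $A$ with a value in $T_i$ lies within $T_i\cup C$, and likewise for $A'$. So a link is a partial isomorphism from $A$ to $A'$. As it maps $A\sd B$ onto $A'\sd B'$, it is also one from $B$ to $B'$. It can be extended $k-w$ times, by any value on either side, which proves (a).

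In (b), the guards agree by (a). The two events add and delete facts that correspond under $f$, so $f$ links the results.

For (c), start with the link $g$. Before the step from $B_j$, restrict each $f_i$ to $\ch(A,B_j)$, extend the link to the parameters of the event, and apply (b). \qed
\end{proof}

\section{Archival GSM models}

\subsection{Archival models are verifiable}

\begin{lemma}\label{lem:rewrite}
Given an archival model with its bounds $L,K$ and a formula $\varphi$ of $\muX$, one can compute a first-order formula equivalent to $\varphi$ on reachable snapshots. If $\varphi$ is a sentence, one can decide whether the model satisfies it.
\end{lemma}
\begin{proof}
Let $\varphi$ use $p$ individual variables. Apply Section~3 with the value predicates of $\varphi$ and $k=K+p+r+1$. A \emph{configuration} is a pair $(B,\bar b)$ with $B$ reachable and $\bar b\in\Delta^p$. Put $(B,\bar b)\sim(B',\bar b')$ if there are
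\begin{itemize}
\item reachable snapshots $A,A'$, with $B$ reachable from $A$;
\item an alignment of them with $C=\emptyset$ and the single blocks $\adom(A),\adom(A')$;
\item a link from $B$ to $B'$ that maps $\bar b$ to $\bar b'$.
\end{itemize}
By change-boundedness, this link can always be restricted to width $K+p$. So related configurations agree on atoms, and a reassignment of a variable on either side can be matched on the other. They stay related when variables are permuted or copied. By Lemma~\ref{lem:transfer}(b), they agree on whether $\alpha(\bar x)$ is enabled, and their successors are related through the same alignment.

Let $\approx$ be the equivalence relation generated by $\sim$. We have just shown that unions of $\approx$-classes are closed under quantifiers, substitution of variables and modalities. They are also closed under complement and arbitrary union. Hence, when the free predicate variables of a formula denote such unions, so do the formula and all its fixpoint approximants.

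We next bound the number of classes. Given $(A,\bar a)$, apply Lemma~\ref{lem:prune} with $C$ the set of active entries of $\bar a$ and $T=\adom(A)\setminus C$. Record the isomorphism type of the pruned structure, with each active entry named by its position in $\bar a$. Record also the equalities and value predicates of the inactive entries. If $(A',\bar a')$ has the same record, the map between the active entries is good. It extends to a link sending $\bar a$ to $\bar a'$, because each combination of value predicates has infinitely many inactive values. So $(A,\bar a)\sim(A',\bar a')$. The number of records has a computable bound $M$.

Every fixpoint iteration therefore stabilizes within $M$ steps. Replace each fixpoint by its $M$-th approximant. Then remove the modalities from the inside out. For first-order $\psi$, the formula $\dia{\alpha(\bar x)}\psi$ is equivalent to $\gamma_\alpha(\bar x)\wedge\psi'$, where $\psi'$ replaces each schema atom by the statement that it is added, or holds and is not deleted.

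In the initial snapshot all relations of positive arity are empty. The resulting sentence can be evaluated there by enumerating equality patterns and combinations of value predicates. \qed
\end{proof}

The bounds need not be supplied by the modeler.

\begin{lemma}\label{lem:bounds}
Given a local GSM model $\G$ and numbers $L,K$, it is decidable whether $\G$ is archival with these bounds.
\end{lemma}
\begin{proof}
Let $\G^+$ have two copies of the schema, both initialized as in $\G$, and a proposition $\nm{frozen}$. Each rule of $\G$ has two versions, whose guards read the first copy. One requires $\neg\nm{frozen}$ and updates both copies. The other sets $\nm{frozen}$ and updates only the first. A run of $\G^+$ is thus a run $B_0,\ldots,B_n$ of $\G$ with an index $i$. Apart from the flag, its snapshots are $S_t=(B_t,A_t)$, where $A_t=B_{\min(t,i)}$.

Let the first-order sentence $\theta$, of rank $q$, say of $(B,A)$ that $B$ has a path with more than $L$ values or that $|\ch(A,B)|>K$. The bounds are valid exactly when $\theta$ is unreachable. Suppose that $S_0,\ldots,S_n$ is a shortest run to $\theta$. Then $B_0,\ldots,B_{n-1}$ respects both bounds, which has two consequences for $s\le t<n$.

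First, every path of $S_t$ that avoids $\ch(A_t,B_t)$ lies in $A_t$ or in $B_t$. So paths of $S_t$ have at most $(K+1)L+K$ values.

Second, $|\ch(S_s,S_t)|\le3K$. Indeed, a value of $S_s$ outside $\adom(B_s)$ belongs to $\ch(A_s,B_s)$. A changed value in $\adom(B_s)$ belongs to $\ch(B_s,B_t)$, or else $s<i$ and it belongs to $\ch(B_s,A_t)$.

Take $k=3K+c+r+q$ and $C=\emptyset$. If $\adom(S_s)\equiv_k\adom(S_t)$ for some $s<t<n$, Lemma~\ref{lem:transfer}(c) transfers $S_t,\ldots,S_n$ to a run from $S_s$. By part (a) that run ends in $\theta$, contradicting minimality. So Lemma~\ref{lem:prune} gives a computable bound on $n$. Up to renaming there are finitely many runs of bounded length, and we inspect them all. \qed
\end{proof}

Trying all pairs $L,K$ and then applying Lemma~\ref{lem:rewrite} gives the algorithm of Theorem~\ref{thm:main}. It cannot be made to reject the other models. A model that simulates a Turing machine, and lengthens a linked list at each step, is archival exactly when the machine halts.

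\subsection{No other local model is verifiable}

In view of Lemmas~\ref{lem:grid} and~\ref{lem:paths}, the next lemma completes the proof of Theorem~\ref{thm:main}. Its hypothesis gives only single runs that change many values. These changes may overlap in time, be undone and redone, or merely rewire references. From such runs we must extract two exact counters that can be decreased in any order.

\begin{lemma}\label{lem:change}
A local GSM model that is path-bounded but not change-bounded has an unbounded countdown.
\end{lemma}
\begin{proof}
Let $L$ bound the paths.

\smallskip\noindent\emph{Step 1: many components, with few changes in each.}
For $0\le\ell\le L$, an \emph{$\ell$-region} of a snapshot is a pair $(C,U)$ such that $|C|\le L(L-\ell)$ and $U$ is a block over $C$ with no path of more than $\ell$ values. Let $\ell$ be least such that $|\ch(A,B)\cap U|$ is unbounded, where $A$ ranges over reachable snapshots, $B$ over snapshots reachable from $A$, and $(C,U)$ over $\ell$-regions of $A$. Such an $\ell$ exists because $(\emptyset,\adom(A))$ is an $L$-region. It is positive because $0$-regions have $U=\emptyset$. Let $K_0$ be the bound for $(\ell-1)$-regions.

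Let $T$ be a connected component of $U$ in an $\ell$-region, and let $W$ be a longest path of $T$. Then $(C\cup W,T\setminus W)$ is an $(\ell-1)$-region. With $K=K_0+L$, we get
\begin{equation}\label{eq:local}
|\ch(A,B)\cap T|\le K\qquad\text{for every $B$ reachable from $A$.}
\end{equation}
So we can choose $A$, $B$ and $(C,U)$ such that arbitrarily many components of $U$ meet $\ch(A,B)$. Call these components \emph{changed}.

\smallskip\noindent\emph{Step 2: pruning the components.}
Apply Section~3 with no value predicates and $k=K+c+r+3$. Prune each component $T$ of $U$ separately to a set $T^\circ$, by Lemma~\ref{lem:prune}. The bound on $|T^\circ|$ depends only on the model. Let $F$ be the set of removed values, and let $A^\circ$ consist of the facts of $A$ with no value in $F$.

Each $T^\circ$ is nonempty, connected and contained in $\adom(A^\circ)$, since the game with three pebbles preserves these properties. The pairs $T,T^\circ$ align $A$ with $A^\circ$. In this alignment, $g$ can be chosen to fix any given finite set of values outside $U$.

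By \eqref{eq:local} and Lemma~\ref{lem:transfer}(c), there is a run from $A^\circ$ to some $B^\circ$ such that $T^\circ$ meets $\ch(A^\circ,B^\circ)$ for every changed $T$. After renaming values outside $\adom(A^\circ)\cup C$, we may assume that its events have no parameter in $F$.

The snapshot $A^\circ$ need not be reachable, but its runs lift back to $A$:
\begin{quote}
$(\ast)$ If a sequence of events avoiding $F$ leads from $A^\circ$ to $S$, then it leads from $A$ to $\widehat S=S\cup(A\setminus A^\circ)$.
\end{quote}
We prove this by induction on the sequence. If $\widehat S$ is reachable from $A$, then by \eqref{eq:local} the set $A\sd\widehat S=A^\circ\sd S$ involves at most $K$ values of each $T$, all of them in $T^\circ$. By Lemma~\ref{lem:prune}, the identity on the values of this set and on the next event's parameters extends to a link of width $K+c$ from $\widehat S$ to $S$. By Lemma~\ref{lem:transfer}(b), the event is enabled in $\widehat S$. It does not affect $A\setminus A^\circ$, which proves $(\ast)$.

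\smallskip\noindent\emph{Step 3: making the changes visible.}
Enumerate $C$ as $u_1,\ldots,u_h$ and a set $T^\circ$ as $v_1,\ldots,v_m$. The \emph{shape} of $T$ consists of $h$, $m$ and the facts of $A^\circ$ that contain some $v_j$, with the $u_i$ and $v_j$ read as symbols. There are finitely many shapes. Fix a shape $\tau$ such that Step~1 yields arbitrarily many changed components of shape $\tau$, and let $\mathcal T$ be a large family of such components in one snapshot $A$.

Label $u_i$ with $\nm{Sep}_i$ and the values of $F$ with $\nm{Hid}$. For each $T\in\mathcal T$, label the $j$-th value of $T^\circ$ with $\nm{Pos}_j$. In a snapshot $S$ with no values from $F$, call a tuple $(y_1,\ldots,y_m)$ \emph{intact} if
\begin{itemize}
\item each $y_j$ has the label $\nm{Pos}_j$, and
\item the facts of $S$ containing some $y_j$ are exactly those of $\tau$, with $y_j$ for $v_j$.
\end{itemize}
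A value is \emph{intact} if it is the first entry of an intact tuple. An intact tuple is a connected component of the graph of $S$ minus $C$, so distinct intact tuples are disjoint. Consequently:
\begin{enumerate}
\item[(i)] at most $c$ values cease to be intact in one step;
\item[(ii)] permuting the intact tuples, entry by entry, preserves $S$ and the labels.
\end{enumerate}

For $T\in\mathcal T$, the tuple $T^\circ$ is intact in $A^\circ$ but not in $B^\circ$. Its first value may still be intact in $B^\circ$, through a tuple that uses a value of another $T'\in\mathcal T$. In that case draw an arc from $T$ to one such $T'$. A directed graph of out-degree at most one is $3$-colourable. So we can keep at least a third of $\mathcal T$ with no arc between kept members, and erase the $\nm{Pos}$ labels of the others.

Let $X$ be the set of first values of the kept members. It can be made arbitrarily large. All its values are intact in $A^\circ$, and none is intact in $B^\circ$.

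\smallskip\noindent\emph{Step 4: choosing the order of the changes.}
Given $n$, take $|X|\ge4c(n+1)$. Follow the run from $A^\circ$ to $B^\circ$ until, for the first time, fewer than $|X|/2$ values are intact. Let this part of the run be $S_0,\ldots,S_e$, where step $t$ leads from $S_{t-1}$ to $S_t$.

Each value of $X$ that is not intact in $S_e$ has a last step at which it ceases to be intact. By (i), we can choose $2n$ such values $z_1,\ldots,z_{2n}$ whose last steps $t_1<\dots<t_{2n}$ are distinct. Also by (i), at each step at least $|X|/2-c\ge2n$ values are intact both before and after it.

Give $n$ values of $X$ the colour $\nm{Col}_1$, and $n$ others the colour $\nm{Col}_2$. Consider the permutations $\pi$ of $\Delta$ that preserve each label $\nm{Pos}_j$ and fix all values without such a label. They need not preserve the colours. For $t\le e$, call $(t,\pi)$ a \emph{schedule} if
\begin{itemize}
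\item $\pi(S_t)$ is reached from $A^\circ$ by events avoiding $F$;
\item $\pi(z_j)$ is coloured whenever $t_j\le t$;
\item all other coloured values are intact in $\pi(S_t)$.
\end{itemize}
Thus $(0,\mathrm{id})$ is a schedule. The values $\pi(z_j)$ with $t_j\le t$ are not intact in $\pi(S_t)$. So the number of intact coloured values equals the number of $j$ with $t_j>t$.

Let $(t,\pi)$ be a schedule with $t<e$. For a permutation $\sigma$ of the intact tuples of $S_t$, put $\pi'=\pi\circ\sigma$. By (ii), $\pi'(S_t)=\pi(S_t)$, and $\pi'$ agrees with $\pi$ on each $z_j$ with $t_j\le t$. We choose $\sigma$ as follows.
\begin{itemize}
\item If $t+1$ is none of the $t_j$, every intact coloured value is to be the $\pi'$-image of a value that stays intact in step $t+1$.
\item If $t+1=t_j$, one intact coloured value \emph{of our choice} is to be $\pi'(z_j)$. The others are treated as in the first case.
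\end{itemize}
This is possible because at least $2n$ values stay intact. The $\pi'$-image of event $t+1$ leads from $\pi(S_t)$ to $\pi'(S_{t+1})$, and $(t+1,\pi')$ is a schedule. The set of intact coloured values is unchanged in the first case. In the second, it loses exactly the chosen value.

\smallskip\noindent\emph{Step 5: the countdown.}
Assign a different value predicate to each label and colour. This assignment depends only on $\tau$. Let $\nm{int}(x)$ say that there are values $y_j$ satisfying $\nm{Pos}_j$, with $y_1=x$, and values $u_i$ satisfying $\nm{Sep}_i$, such that the facts containing some $y_j$ and no $\nm{Hid}$ value are exactly those of $\tau$. This is a first-order formula, and it holds only of active values.

The points are all reachable snapshots, with $\bar x$ empty. Put
\[
I_i=\{x:\nm{Col}_i(x)\wedge\nm{int}(x)\},\qquad\rho_i=|I_i|,
\]
and let $\nm{zero}_i$ say that $I_i$ is empty. Let $\nm{keep}_\alpha(\bar y)$ say that $\alpha(\bar y)$ leaves both sets unchanged. Let $\nm{dec}^i_\alpha(\bar y)$ say that its only effect on them is to remove one value from $I_i$. Both can be written using the formula $\dia{\alpha(\bar y)}\nm{int}(x)$. The relation $\to_i$ consists of any number of events of the first kind, followed by one of the second:
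\[
D_i\psi=\mu Y.\bigvee_\alpha\exists\bar y.\Bigl(\bigl(\nm{keep}_\alpha(\bar y)\wedge\dia{\alpha(\bar y)}Y\bigr)\vee\bigl(\nm{dec}^i_\alpha(\bar y)\wedge\dia{\alpha(\bar y)}\psi\bigr)\Bigr).
\]
This is a countdown, and it does not depend on $n$.

For a given $n$, the construction involves only the finitely many values of $A$, $C$ and the run $S_0,\ldots,S_e$. Rename them so that their labels and colours agree with the assigned value predicates. By $(\ast)$, each schedule gives a reachable snapshot $\widehat{\pi(S_t)}$, in which $\nm{int}$ defines the intact values of $\pi(S_t)$. By Step~4, these snapshots form a complete set. It contains $A$, whose coordinates are $(n,n)$. \qed
\end{proof}

\subsubsection{Consequences for Modeling.}
Theorem~\ref{thm:main} suggests capping the instances and values that can still be updated, destroyed or newly referenced. The others may accumulate, provided that reference chains stay short.

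It also makes a cap on all instances exact for archival models, once the property is rewritten. Unfold $\varphi$ as in Lemma~\ref{lem:rewrite}, and let $d$ be the modal depth of the result. This formula inspects only snapshots with at most $cd$ active values. Its truth value is therefore unchanged if events that exceed $N_{max}\ge cd$ instances are blocked, and it equals that of $\varphi$ in the uncapped model.

\section{When state-boundedness is necessary}

\subsubsection{Models without a Proper Archive.}
Call a value an \emph{instance} if it is the first argument of some fact. A model \emph{has free notes} if it has an attribute $\nm{note}$ with two properties. Each instance receives a note at its creation and keeps it for as long as it exists. Each run remains a run when the notes are replaced by arbitrary values, chosen separately for each creation. A description field that no sentry inspects is an example.

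\begin{corollary}
Let $\G$ be a local GSM model. Suppose that $\G$ has free notes, or that for some $N$ every reachable snapshot can reach one with at most $N$ active values. Then verification of $\muX$ over $\G$ is decidable if and only if $\G$ is state-bounded.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to derive state-boundedness from a change bound $K$. Under the second hypothesis, $|\adom(A)|\le K+N$, because $\adom(A)\setminus\adom(B)\subseteq\ch(A,B)$.

Under the first, let a reachable snapshot $B$ have at least $2cn$ instances. Then $2n$ of them, $x_1,\ldots,x_{2n}$, were last created at distinct steps, in this order. Give $x_i$ and $x_{n+i}$ the same new note $v_i$, and give all other creations a different new note. If $A$ is the snapshot just after the creation of $x_n$, then $v_1,\ldots,v_n\in\ch(A,B)$. So $n\le K$. This bounds the number of instances, and hence the number of their attribute values. \qed
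\end{proof}

\subsubsection{Concurrent Copies of an Arbitrary System.}
Theorem~\ref{thm:main} needs some extension of $\muP$. A single set with insertions and deletions is not archival. Without value predicates, however, it reduces for any fixed number of variables to a one-counter system, for which $\mu$-calculus verification is decidable \cite{Wal01}. We now show that such exceptions do not survive concurrency.

Let $\sys$ be a DCDS with nondeterministic services \cite{BCDDM13}. Its updates may be bulk updates, and its relations may have any arity. Verification of $\muP$ is decidable for state-bounded systems of this kind \cite{BCDDM13}. For the converse we need only two facts. The transitions of $\sys$ are invariant under the permutations that fix a finite set of constants, which includes the initial values. For each $n$, the states reachable in $n$ steps have bounded size.

Let $\sys^3$ be the DCDS that interleaves three copies of $\sys$, with disjoint schemas and the same domain, and records which copy moved last. The copies do not communicate.

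\begin{theorem}\label{thm:three}
A DCDS $\sys$ with nondeterministic services is state-bounded if and only if verification of $\muP$ over $\sys^3$ is decidable. Undecidability holds already for properties without quantification across states.
\end{theorem}
\begin{proof}
If $\sys$ is state-bounded, so is $\sys^3$, and verification is decidable. Suppose that it is not.

Write $\dia i$ and $[i]$ for the modalities of copy $i$. The superscript ${\le}\,p$ means at most $p$ steps, and $*$ means any number of steps. For $i=1,2$, let the first-order sentence $\nm{cov}_i$ say that each non-constant value active in copy $3$ is active in copy $i$. Let $d_i\in\mathbb N\cup\{\infty\}$ be the least number of steps that copy $i$ needs to make $\nm{cov}_i$ true. A step of copy $i$ leaves $d_{3-i}$ unchanged and lowers $d_i$ by at most one. If $0<d_i<\infty$, some step lowers it by exactly one.

For every $v\in\mathbb N$, a state with $d_1=d_2=v$ is reachable. To see this, let copy $3$ alone collect many values. Then $d_1$ and $d_2$ are finite, by unboundedness and renaming. With enough values they exceed $v$, since $v$ steps lead only to states of bounded size. Now lower both to $v$.

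We cannot directly select the steps that lower $d_i$, but we can compare the two distances. For $\{i,j\}=\{1,2\}$ and $p,q\ge1$, put
\[
\nm{Le}^{ij}_{p,q}=\mu Z.\ \nm{cov}_i\vee\bigl([j]^{\le q-1}\neg\nm{cov}_j\wedge\dia i^{\le p}[j]^{\le q}Z\bigr).
\]
This holds exactly when $d_i$ is finite and $d_i\le p\lfloor d_j/q\rfloor$. Indeed, the first conjunct says that $d_j\ge q$. The best move of copy $i$ leads to $\max(d_i-p,0)$, and the worst move of copy $j$ leads to $d_j-q$. So the stated condition is a prefixpoint, and it implies the formula by induction on $d_i$.

Hence $\nm{Line}_{p,q}=\nm{Le}^{12}_{p,q}\wedge\nm{Le}^{21}_{q,p}$ holds exactly when $(d_1,d_2)=(pt,qt)$ for some $t\in\mathbb N$. For $p<q$, put
\[
\nm{Mul}_{p,q}\,\psi=\dia1^*\bigl(\nm{Line}_{p,q}\wedge\dia2^*(\nm{Line}_{1,1}\wedge\psi)\bigr).
\]
From a state with $d_1=d_2=v<\infty$, the moves described are possible exactly when $q$ divides $v$. They always end with $d_1=d_2=pv/q$.

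Take a two-counter machine started with both counters at zero. Its halting problem is undecidable \cite{Min67}. In the manner of \cite{Con72}, represent the counters by the exponents of $2$ and $3$ in $v$. Each increment consumes a factor $5$, so that $v$ never increases. For each instruction $l$, acting on the counter with prime $u$, write
\[
\begin{array}{ll}
Z_l=\nm{true}&\text{for halting,}\\
Z_l=\nm{Mul}_{u,5}Z_{l'}&\text{for an increment followed by $l'$,}\\
Z_l=\nm{Mul}_{1,u}Z_{l'}\vee(\neg\nm{Mul}_{1,u}\nm{true}\wedge Z_{l''})\quad&\text{for a decrement, with $l''$ on zero.}
\end{array}
\]
Take the least solution, and consider a state with $d_1=d_2=v\ge1$. If $Z_l$ holds there, the machine halts from $l$ with the counters encoded by $v$. Conversely, if it halts within $n$ steps and $5^n$ divides $v$, then $Z_l$ holds. So the machine halts from its first instruction $l_0$ exactly when some reachable state satisfies
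\[
\nm{Line}_{1,1}\wedge\neg\nm{Mul}_{1,2}\nm{true}\wedge\neg\nm{Mul}_{1,3}\nm{true}\wedge Z_{l_0}.
\]
This is a $\muP$ property whose first-order subformulae are sentences. \qed
\end{proof}

\section{Discussion and related work}

We have characterized the local GSM models over which $\muX$ can be verified, and shown that state-boundedness is the exact condition for verifying $\muP$ over three concurrent copies of a DCDS with nondeterministic services.

The closest work is \cite{SMTD13}, together with the parallel approach of \cite{BLP12}. Both rely on bounded snapshots. Decidability under this assumption was extended to unrestricted quantification across states in \cite{CDMP18}, and holds for parameterized fixpoints over orbit-finite systems \cite{KL19}. The problem of checking state-boundedness is studied in \cite{BCDM14}. For UML artifact models, \cite{CMET14} shows that relaxing any one of its restrictions gives an undecidable class. Negative results of that kind exhibit hard models within a class. Ours hold for every single model that violates the condition. To our knowledge, no such characterization was known for artifact-centric systems.

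Unbounded data have been handled by restricting the runs, the queries or the properties. Examples are linear-time verification of recency-bounded runs \cite{AAAMR16}, hierarchical artifact systems \cite{DLV16}, and SMT-based safety checking \cite{CGGMR20}. Theorem~\ref{thm:main} concerns a whole branching-time logic, so it does not rule out such methods for non-archival models.

Several ingredients are known. Short paths are equivalent to bounded tree-depth, and the associated pruning and collapse of logics on static structures appear in \cite{EGT16,GH15}. The connection between bounded fixpoint iteration and first-order definability goes back to McColm \cite{McC90}; see also \cite{BK21}. Products of infinite systems are known to make model checking harder \cite{WT07,GL12}. What we add is the change bound, the transfer of runs that it permits, and the extraction of counters from an arbitrary model in Lemma~\ref{lem:change} and Theorem~\ref{thm:three}.

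Some questions remain open. Theorem~\ref{thm:main} does not cover bulk updates, and we have not classified single models for $\muP$ itself. We do not know for which systems two copies suffice in Theorem~\ref{thm:three}. Finally, the bound of Lemma~\ref{lem:prune} is a tower of exponentials whose height grows with $L$, and we have not determined the exact complexity of verifying archival models.

\begin{thebibliography}{99}

\bibitem{AAAMR16}
Abdulla, P.A., Aiswarya, C., Atig, M.F., Montali, M., Rezine, O.: Recency-bounded verification of dynamic database-driven systems. In: Proc.\ of PODS (2016). arXiv:1604.03413

\bibitem{BCDDM13}
Bagheri Hariri, B., Calvanese, D., De Giacomo, G., Deutsch, A., Montali, M.: Verification of relational data-centric dynamic systems with external services. In: Proc.\ of PODS (2013). arXiv:1203.0024

\bibitem{BCDM14}
Bagheri Hariri, B., Calvanese, D., Deutsch, A., Montali, M.: State-boundedness in data-aware dynamic systems. In: Proc.\ of KR (2014)

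\bibitem{BLP12}
Belardinelli, F., Lomuscio, A., Patrizi, F.: Verification of GSM-based artifact-centric systems through finite abstraction. In: Proc.\ of ICSOC. LNCS, vol. 7636, pp. 17--31 (2012)

\bibitem{BK21}
Bhaskar, S., Kruckman, A.: Tameness in least fixed-point logic and McColm's conjecture. Log. Methods Comput. Sci. 17(1) (2021). arXiv:1708.00148

\bibitem{CDMP18}
Calvanese, D., De Giacomo, G., Montali, M., Patrizi, F.: First-order $\mu$-calculus over generic transition systems and applications to the situation calculus. Inf. Comput. 259, 328--347 (2018)

\bibitem{CGGMR20}
Calvanese, D., Ghilardi, S., Gianola, A., Montali, M., Rivkin, A.: SMT-based verification of data-aware processes: a model-theoretic approach. Math. Struct. Comput. Sci. 30(3) (2020)

\bibitem{CMET14}
Calvanese, D., Montali, M., Esta\~nol, M., Teniente, E.: Verifiable UML artifact-centric business process models. In: Proc.\ of CIKM (2014). arXiv:1408.5094

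\bibitem{Con72}
Conway, J.H.: Unpredictable iterations. In: Proc.\ of the Number Theory Conference, Boulder, pp. 49--52 (1972)

\bibitem{DHV13}
Damaggio, E., Hull, R., Vacul\'{\i}n, R.: On the equivalence of incremental and fixpoint semantics for business artifacts with Guard-Stage-Milestone lifecycles. Inf. Syst. 38(4) (2013)

\bibitem{DLV16}
Deutsch, A., Li, Y., Vianu, V.: Verification of hierarchical artifact systems. In: Proc.\ of PODS (2016). arXiv:1604.00967

\bibitem{EGT16}
Elberfeld, M., Grohe, M., Tantau, T.: Where first-order and monadic second-order logic coincide. ACM Trans. Comput. Log. 17(4) (2016). arXiv:1204.6291

\bibitem{GH15}
Gajarsk\'y, J., Hlin\v{e}n\'y, P.: Kernelizing MSO properties of trees of fixed height, and some consequences. Log. Methods Comput. Sci. 11(1) (2015)

\bibitem{GRS82}
Galvin, F., Rival, I., Sands, B.: A Ramsey-type theorem for traceable graphs. J. Comb. Theory, Ser. B 33(1), 7--16 (1982)

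\bibitem{GL12}
G\"oller, S., Lin, A.W.: Concurrency makes simple theories hard. In: Proc.\ of STACS (2012)

\bibitem{GM99}
Groote, J.F., Mateescu, R.: Verification of temporal properties of processes in a setting with data. In: Proc.\ of AMAST'98. LNCS, vol. 1548 (1999)

\bibitem{KL19}
Klin, B., {\L}e{\l}yk, M.: Scalar and vectorial $\mu$-calculus with atoms. Log. Methods Comput. Sci. 15(4) (2019). arXiv:1803.06752

\bibitem{Lib04}
Libkin, L.: Elements of Finite Model Theory. Springer (2004)

\bibitem{McC90}
McColm, G.L.: When is arithmetic possible? Ann. Pure Appl. Log. 50(1), 29--51 (1990)

\bibitem{Min67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{NC03}
Nigam, A., Caswell, N.S.: Business artifacts: An approach to operational specification. IBM Systems Journal 42(3) (2003)

\bibitem{SMTD13}
Solomakhin, D., Montali, M., Tessaris, S., De Masellis, R.: Verification of artifact-centric systems: Decidability and modeling issues. arXiv:1304.1697 (2013)

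\bibitem{Wal01}
Walukiewicz, I.: Pushdown processes: Games and model-checking. Inf. Comput. 164(2), 234--263 (2001)

\bibitem{WT07}
W\"ohrle, S., Thomas, W.: Model checking synchronized products of infinite transition systems. Log. Methods Comput. Sci. 3(4) (2007)

\end{thebibliography}

\end{document}
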